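# Video Streaming from Pooled Erasure-coded Servers: Exact Download Overhead for Long Videos

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each video segment is stored with an $(n,k)$ erasure code and read from $k$ servers, playback waits for the slowest server. This paper asks whether another code can make playback follow the servers' average progress. Servers send their stored data in a fixed order, at arbitrary speeds. A code has pooling overhead $c$ if any download totalling $c$ times the size of the first $q$ segments determines those segments. For a whole file, $c=1$ is known to be possible. We prove that for streaming, as the number of segments grows, the infimal overhead over all codes, linear or not, is exactly

$$c_k=\inf_{\zeta>1}\frac{\zeta+k-1}{\zeta-1}\ln\zeta$$

for every $k\ge2$. This constant grows as $\ln k+\ln\ln k+1+o(1)$, and it coincides with the factor that makes a harmonic mean of $k$ p-values valid. It is also a threshold for stalls. Consider an unbounded video, a constant chunk service time, and independent waiting times with a common exponential decay rate. The stall tail can decay at $k$ times that rate when the ratio of download speed to playback speed exceeds $c_k$, and cannot when the ratio is below $c_k$.

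## I. Introduction

Erasure coding lets a video service survive server failures at low storage cost, but it makes each viewer depend on several servers at once. Al-Abbasi and Aggarwal [1] analyze the resulting stalls. In their system every segment is encoded with an $(n,k)$ maximum distance separable (MDS) code. A request joins the queues of $k$ servers, and each server sends its chunks in order. If the servers have delivered $\ell_1,\dots,\ell_k$ chunks, the client can play $\min_j\ell_j$ segments.

The client, however, holds $\frac1k\sum_j\ell_j$ segments' worth of data. **Can a different code replace the minimum by the average, and at what price?** Such a code would pool the servers without feedback: any server's surplus would make up for any other's delay.

For a whole file the price is zero [5]–[7]. A video must be decoded in order, and replication pools it only at an overhead of $k$. We determine the best possible overhead. The contributions are as follows.

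- For every $c>c_k$, an explicit reordering of Reed–Solomon symbols has overhead $c$ for videos of every length (Theorem 1).
- For every $c<c_k$, no code has overhead $c$ on a sufficiently long video. The code may be nonlinear, mix segments, and use unlimited storage (Theorem 2). This is the main result.
- The construction bounds the stall duration by the average server delay instead of the largest (Theorem 3).
- For unbounded videos with constant service times, $c_k$ is the speed threshold for such a bound (Corollary 1). With independent waiting times of a common exponential decay rate, it is also the threshold for the best stall tail (Theorem 4).

Section II reviews earlier work and Section III gives the model. Sections IV and V give the construction and the converse. Sections VI and VII treat the two stall metrics of [1]. Section VIII evaluates the constant and Section IX concludes. The longer proofs are in the appendices.

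## II. Related Work

*Latency in Erasure-coded Storage:* Probabilistic scheduling was introduced for file download in [2] and applied to streaming in [1]; see the survey [3]. Asymptotic independence of the sampled queues is studied in [4]. These works take an MDS layout as given, whereas we optimize over all codes.

*Codes for Partial Downloads:* Universally decodable matrices [5], [6], equivalent to codes of [7], recover a file from any stream prefixes whose lengths sum to the file size. They promise nothing about earlier parts of the file.

Priority encoding and multilevel diversity coding [8], [9] give progressive recovery from whole descriptions. If any $r$ of $k$ descriptions of size $\ell$ determine the first $m_r$ source units, then $\sum_r(m_r-m_{r-1})/r\le\ell$. Applied to long prefixes of equal length, this gives $c\ge1+\frac12+\dots+\frac1k$, the best lower bound we know how to extract from earlier work. Its gap to $c_k$ is unbounded. Separate coding of segments cannot be assumed optimal, since it can fail to be so for asymmetric decoding requirements [10].

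Li [11] studies sequential decoding over erasure channels, including with several transmitters, and interleaves separately coded blocks as we do. There symbols are erased at random, while here the streams advance at unrelated speeds. Giving segment $q$ a share of a stream proportional to $1/q$ goes back to harmonic broadcasting [12].

*Sums of Dependent Variables:* Vovk and Wang [15] found $c_k$ as the exact correction for the harmonic mean of arbitrarily dependent p-values. Their result rests on the ramp-function bound of Embrechts and Puccetti [13] and on the mixability of monotone densities, due to Wang and Wang [14]. Our code uses the same ramp, and our converse, like [14], exhausts a density from the outside in. The new difficulty is to do so using only steps that are valid entropy inequalities.

## III. System Model

A video has $L\le\infty$ segments $G_1,G_2,\dots$, each lasting $\tau$ seconds. A chunk is an element of a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. The segments are independent and uniform on $\mathcal X^k$, and entropy is measured in chunks.

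There are $n\ge k\ge2$ servers. A *code* gives each server a sequence of chunks, each an arbitrary function of the video. We extend finite sequences by constant chunks, which need not be sent.

A request goes to a set $\mathcal A$ of $k$ servers. As in [1], chunk $v$ of server $j$ arrives at time

$$D_j^{(v)}=W_j+\sum_{i=1}^vY_j^{(i)},$$

where $W_j\ge0$ is the waiting time and the $Y_j^{(i)}$ are service times. We treat these times as given. Let $D^{(q)}$ be the first time at which the delivered prefixes determine $G_1,\dots,G_q$. With start-up delay $d_s\ge0$, the play-time recursion of [1] gives the stall duration

$$\Gamma=\sup_q\big(D^{(q)}-(q-1)\tau-d_s\big)^+. \tag{1}$$

**Definition.** A code has *pooling overhead $c$* on a set $I$ of segment indices if, for every $\mathcal A$ and $q\in I$, any prefixes whose lengths satisfy

$$\sum_{j\in\mathcal A}\ell_j\ge ckq$$

determine $G_1,\dots,G_q$.

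We need the following facts about the constant $c_k$ defined in the abstract.

**Lemma 1.** *There are numbers $0<a\le1\le b$, with $a=b=1$ for $k=2$ and $a<1$ for $k\ge3$, such that*

$$b+(k-1)a=k,\qquad b\ge(k-1)a,\qquad \int_a^b\frac{s-1}{s^2}\,ds=0,\qquad c_k=\frac k{ab}. \tag{2}$$

*Moreover, $c_k=\ln k+\ln\ln k+1+o(1)$ as $k\to\infty$.*

*Proof.* See Appendix A.

## IV. A Code That Pools the Servers

Choose a positive multiple $M$ of $k$, an integer $A\ge0$, and a field with at least $nM$ elements. A chunk consists of $M/k$ field symbols, so a segment has $M$ symbols. Fix $Q\le L$.

1. Encode each segment $q$ with an $(nM,M)$ Reed–Solomon code. Give each server $M$ of the coded symbols, labelled $(q,1),\dots,(q,M)$.
2. For $q>Q$, keep only the symbols with $i\le M/k$.
3. At each server, sort the symbols $(q,i)$ by the key $q(A+i)$ and cut the list into chunks.

Each server stores $L+(k-1)Q$ chunks, compared with $L$ in [1].

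Put $B=\sum_{i=1}^M1/(A+i)$. At most $Bt$ symbols have key at most $t$, so $(q,i)$ is among the first $Bq(A+i)$ symbols. A prefix of $\ell_j$ chunks therefore contains every stored symbol $(q,i)$ with

$$i\le i_j:=\Big\lfloor\frac{M\ell_j}{kBq}\Big\rfloor-A.$$

**Theorem 1.** *Let $c>c_k$. There are $M$ and $A$, depending only on $k$ and $c$, such that for all $n\ge k$ and $Q\le L\le\infty$:*

*(a) the code has pooling overhead $c$ on the indices $q\le Q$;*

*(b) for every $q\le L$, prefixes of length at least $cq$ from any $k$ servers determine $G_1,\dots,G_q$.*

*Proof.* Fix $\zeta>1$ and take $A=\lceil M/(\zeta-1)\rceil$. As $M\to\infty$,

$$\frac{B(M+kA+k)}M\longrightarrow\frac{\zeta+k-1}{\zeta-1}\ln\zeta. \tag{3}$$

We may thus choose $M$ and $A$ so that the left side is at most $c$.

In (a), $\sum_ji_j\ge cM/B-k-kA\ge M$. Hence the prefixes contain at least $M$ distinct coded symbols of $G_q$, and these determine it. In (b), every $i_j\ge M/k$, with the same conclusion. Both hypotheses remain true when $q$ is decreased, so the earlier segments are determined too. ∎

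## V. A Matching Lower Bound for All Codes

We first replace long codes by one smooth entropy function.

**Lemma 2.** *Let $c>0$. Suppose there are codes with pooling overhead $c$ on ranges $\{q_0,\dots,Q\}$ with $Q/q_0$ arbitrarily large. For every $K>c$ there is a function $\Phi:[0,\infty)^k\to\mathbb R$ such that:*

- *(P1) $\Phi$ is symmetric, is nondecreasing and $K$-Lipschitz in each coordinate, and has $\Phi(0)=k$;*
- *(P2) $\Phi$ is smooth on $(0,\infty)^k$, with $\partial_i\partial_j\Phi\le0$ for $i\ne j$;*
- *(P3) $\Phi(\lambda x)=\lambda\Phi(x)$ whenever $\lambda\ge1$ and $\sum_jx_j\ge k$.*

*Proof.* See Appendix B.

Fix such a $\Phi$. Differentiating (P3) at $\lambda=1$ gives

$$\Phi(x)=\sum_jx_j\,\partial_j\Phi(x)\qquad\text{if }x\in(0,\infty)^k,\ \sum_jx_j=k. \tag{4}$$

A *cap* is a vector $\kappa\in(0,\infty]^k$ with $\kappa_1=\infty$. Write $\kappa\wedge s$ for its coordinatewise minimum with $s$, and define

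$$h_\kappa(s)=1+\int_0^s\partial_1\Phi(\kappa\wedge t)\,dt,\qquad F_\kappa(s)=s\,h_\kappa'(s)-h_\kappa(s)=s^2\Big(\frac{h_\kappa(s)}s\Big)'.$$

The values at $s$ depend only on $\kappa\wedge s$. For the all-infinite cap we write $h$ and $\varphi$ in place of $h_\kappa$ and $F_\kappa$. When the first $r$ entries are infinite and the rest equal $y$, we write $h_{r,y}$ and $F_{r,y}$.

**Lemma 3.** *If $x=\kappa\wedge T$ and $\sum_jx_j=k$, then*

$$\Phi(x)=\sum_jh_\kappa(x_j)\qquad\text{and}\qquad\sum_jF_\kappa(x_j)\ge0.$$

*Proof.* By symmetry, $\frac d{ds}\Phi(\kappa\wedge s)=|\{j:\kappa_j>s\}|\,h'_\kappa(s)$ for almost every $s$. Integration gives the identity. By (P2) and symmetry,

$$\partial_j\Phi(x)\le\partial_j\Phi(\kappa\wedge x_j)=h'_\kappa(x_j).$$

Substituting in (4) gives the inequality. ∎

Informally, $1+F_\kappa(s)$ is the contribution of a prefix of relative length $s$ to the segment now due. The contributions must add up to a whole segment.

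We would like to average these inequalities so that the coordinates $x_j$ have density proportional to $s^{-2}$ on $[a,b]$. The obstacle is that $F_\kappa$ depends on $\kappa$: for a general code, the value of one prefix depends on what the other servers have sent. The next lemma overcomes this.

**Lemma 4.** *With $a,b$ as in Lemma 1,*

$$\int_a^b\frac{F_{1,a}(s)}{s^2}\,ds\ge0,\qquad\text{that is,}\qquad\frac{h_{1,a}(b)}b\ge\frac{h(a)}a.$$

*Proof.* See Appendix C.

**Theorem 2.** *For $k\ge2$ and $0<c<c_k$ there is a finite $R=R(k,c)$ such that no code has pooling overhead $c$ on a range $\{q_0,\dots,Q\}$ with $Q\ge Rq_0$. This holds for every $n\ge k$, every alphabet and every amount of storage.*

*Proof.* Suppose not. Choose $K\in(c,c_k)$ and take $\Phi$ from Lemma 2. For $0\le y\le a$, put $T=k-(k-1)y$ and $v(y)=(T,y,\dots,y)$. Then $T\ge b$, and for $y>0$, (4) and (P2) give

$$\frac d{dy}\frac{\Phi(v(y))}T=\frac{k(k-1)}{T^2}\,\partial_k\Phi(v(y))\le\frac{k(k-1)}{b^2}\,h'(y).$$

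By (P3) and (P1), $\lambda\Phi(v(0))\le k+K\lambda k$ for all $\lambda\ge1$. Hence $\Phi(v(0))/k\le K$. Integrating over $y$,

$$\frac{\Phi(v(a))}b\le K+\frac{k(k-1)}{b^2}\big(h(a)-1\big).$$

On the other hand, Lemmas 3 and 4 give

$$\Phi(v(a))=h_{1,a}(b)+(k-1)h(a)\ge\frac{k\,h(a)}a.$$

Combining the two bounds, and using $h(a)\ge1$ and (2),

$$K\ge\frac k{ab}+\frac{k\,\big(h(a)-1\big)\big(b-(k-1)a\big)}{ab^2}\ge c_k.$$

This is a contradiction. ∎

The range in Theorem 2 can start anywhere and can be a tiny part of the video. Exempting a fixed number of initial segments therefore does not reduce the overhead for long videos.

## VI. Mean Stall Duration

Use the code of Theorem 1, and fix $0<\nu\le\tau/c$. Define the delay of server $j$ relative to a schedule of one chunk per $\nu$ seconds:

$$V_j=W_j+\sup_{v\ge0}\sum_{i=1}^v\big(Y_j^{(i)}-\nu\big).$$

Bars will denote averages over $j\in\mathcal A$.

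By time $t$, server $j$ has delivered at least $(t-V_j)/\nu-1$ chunks. Theorem 1 therefore gives $D^{(q)}\le\overline V+(cq+1)\nu$ for $q\le Q$. For all $q$, it gives the same bound with $\max_{j\in\mathcal A}V_j$ in place of $\overline V$.

**Theorem 3.** *Let $c>c_k$ and $0<\nu\le\tau/c$. On every sample path, the code of Theorem 1 satisfies*

$$\Gamma\le\Big(\max\Big\{\overline V,\ \max_{j\in\mathcal A}V_j-Q(\tau-c\nu)\Big\}+(c+1)\nu-d_s\Big)^+, \tag{5}$$

*where the second entry of the maximum is absent if $Q=L$.*

*Suppose further that $Q=L$ and $d_s\ge(c+1)\nu$. Let the service times at server $j$ be i.i.d. with mean $\mu_j<\nu$ and variance $\sigma_j^2$. If $\mathcal A$ is chosen independently of the waiting and service times, with $\Pr(j\in\mathcal A)=\pi_j$, then*

$$\mathbb E[\Gamma]\le\frac1k\sum_j\pi_j\Big(\mathbb E[W_j]+\frac{\sigma_j^2}{2(\nu-\mu_j)}\Big).$$

*Proof.* Substitute the bounds on $D^{(q)}$ in (1) to get (5). Then take expectations and apply Kingman's bound [16]: a random walk with step mean $-\delta<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\delta)$. ∎

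No independence between servers is needed here.

Taking $Q=L$ uses as much storage as replication, but a short pooled head suffices for a fixed delay target $x$. If $Q(\tau-c\nu)\ge(k-1)x$, the maximum in (5) equals $\overline V$ whenever $\overline V\le x$. For $c\nu<\tau$, the relative extra storage and load, $(k-1)Q/L$, then vanishes as $L$ grows.

From now on let $L=\infty$ and let every service time equal $\mu$. The ratio of total download speed to playback speed is $N=\tau/\mu$.

**Lemma 5.** *Let $N<c<c_k$, and fix any code and any $\mathcal A$. There is a sequence of pairs $(x,w)$, with $x\to\infty$ and $w\in[0,\infty)^{\mathcal A}$, such that $\Gamma\ge x$ whenever $W_j\ge w_j$ for all $j\in\mathcal A$, and*

$$\frac{\overline w}x\longrightarrow\frac{k-1}{k-N/c}<1.$$

*Proof.* Apply Theorem 2 to the servers in $\mathcal A$. For infinitely many $q$, some prefixes with $\sum_j\ell_j\ge ckq$ fail to determine $G_1,\dots,G_q$. Shorten them so that $\sum_j\ell_j=\lceil ckq\rceil$.

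Put $t=\mu\lceil ckq\rceil$ and $w_j=t-\mu\ell_j\ge0$. If $W\ge w$, server $j$ has delivered at most $\ell_j$ chunks by time $t$. Thus $\Gamma\ge x:=t-(q-1)\tau-d_s$. Finally, $\sum_jw_j=(k-1)t$ and $x/t\to1-N/(ck)$. ∎

**Corollary 1.** *Let $L=\infty$ and let every service time equal $\mu$. If $N>c_k$, some code satisfies $\Gamma\le\overline W+2\tau$ for all waiting times. If $N<c_k$, then for every code $\Gamma-\overline W$ is unbounded above as the waiting times vary.*

*Proof.* Use (5) with $c=N$, $\nu=\mu$ and $Q=\infty$ for the first claim, and Lemma 5 for the second. ∎

## VII. Stall Duration Tail Probability

Fix $\mathcal A$. Assume that its waiting times are independent and that, for some $0<\theta<\infty$,

$$\lim_{w\to\infty}\frac1w\ln\Pr(W_j\ge w)=-\theta\qquad(j\in\mathcal A). \tag{6}$$

The decay rate of a code is $E=\liminf_{x\to\infty}-\frac1x\ln\Pr(\Gamma\ge x)$.

The layout of [1] has $\Gamma\ge\max_jW_j-d_s$, so its rate is at most $\theta$ at any speed. Every code has $\Gamma\ge\min_jW_j-d_s$, so $E\le k\theta$.

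**Theorem 4.** *Let $L=\infty$, let every service time equal $\mu$, and let the waiting times be independent and satisfy (6). If $N>c_k$, some code has $E=k\theta$. If $N<c_k$, every code has*

$$E\le k\theta\,\frac{k-1}{k-N/c_k}<k\theta.$$

*Proof.* If $N>c_k$, Corollary 1 and Markov's inequality give, for $0<t<\theta$,

$$\Pr(\Gamma\ge x)\le e^{-kt(x-2\tau)}\prod_{j\in\mathcal A}\mathbb E[e^{tW_j}].$$

The product is finite. Let $t\uparrow\theta$.

Now let $N<c<c_k$ and $\epsilon>0$. By (6) there is $C>0$ with $\Pr(W_j\ge w)\ge Ce^{-(\theta+\epsilon)w}$ for all $w\ge0$. Along the sequence of Lemma 5,

$$\Pr(\Gamma\ge x)\ge C^ke^{-(\theta+\epsilon)k\overline w}.$$

Let $x\to\infty$, then $\epsilon\downarrow0$ and $c\uparrow c_k$. ∎

## VIII. Numerical Results

The table compares $c_k$ with the earlier lower bound and with replication. The values of $c_k$ agree with those computed in [15].

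| $k$ | 2 | 3 | 4 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|
| Lower bound from [8], [9] | 1.500 | 1.833 | 2.083 | 2.929 | 3.598 | 5.187 |
| **Exact overhead $c_k$** | **2** | **2.746** | **3.219** | **4.560** | **5.479** | **7.459** |
| Replication | 2 | 3 | 4 | 10 | 20 | 100 |

Replication is optimal for two servers and suboptimal for three or more. Moderate parameters come close to the limit: for $k=10$, taking $M=100$ and $A=3$ on the left of (3) gives overhead $4.74$.

The gain in stall decay over replication occurs when $c_k<N<k$. In that range no single connection can sustain playback, yet the rate $k\theta$ is attainable.

## IX. Conclusions

Servers of unknown speeds can be pooled at no overhead for a file download, but in-order playback of a long video costs a factor of exactly $c_k$. Separate Reed–Solomon coding of the segments, stored in the right order, approaches this limit, and joint coding cannot beat it. We have not determined the best overhead for short videos, the exact decay rate for $N\le c_k$, or the effect of the added load on the waiting times.

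## Appendix A: Proof of Lemma 1

Let $g(\zeta)=\frac{\zeta+k-1}{\zeta-1}\ln\zeta$ and $\chi(\zeta)=\ln\zeta-\frac{(\zeta-1)(\zeta+k-1)}{k\zeta}$. Then $g(1^+)=k$, $\chi(1)=0$, and

$$g'(\zeta)=-\frac{k\,\chi(\zeta)}{(\zeta-1)^2},\qquad\chi'(\zeta)=-\frac{(\zeta-1)(\zeta-k+1)}{k\zeta^2}.$$

For $k=2$, $g$ is increasing. Thus $c_2=2$, and $a=b=1$ satisfies (2).

For $k\ge3$, $\chi$ increases on $(1,k-1)$ and then decreases to $-\infty$. It has a unique root $\zeta>k-1$, which minimizes $g$. Put $a=k/(\zeta+k-1)$ and $b=\zeta a$. The integral in (2) equals $\chi(\zeta)=0$, and

$$c_k=\frac{(\zeta+k-1)^2}{k\zeta}=\frac k{ab}.$$

With $t=\zeta/k\ge1-1/k$, the root equation reads $t=\ln k+\ln t-1+o(1)$. Hence $t=\ln k+\ln\ln k-1+o(1)$, and $c_k=t+2+o(1)$. ∎

## Appendix B: Proof of Lemma 2

Take a sequence of the given codes with $Q/q_0\to\infty$, and fix $k$ servers in each. For $x\in[0,\infty)^k$ and $u\in[q_0,Q]$, let $H(x,u)$ be the joint entropy of $G_1,\dots,G_{\lfloor u\rfloor}$ and the prefixes of lengths $\lceil cux_j\rceil$. Define

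$$\Psi(x)=\frac1{\ln(Q/q_0)}\int_{q_0}^QH(x,u)\,\frac{du}{u^2}.$$

The function $\Psi$ is nondecreasing. It is submodular because entropy is submodular, and unions and intersections of prefixes correspond to coordinatewise maxima and minima. Along the sequence, $\Psi(0)\to k$ and

$$|\Psi(x)-\Psi(x')|\le c\|x-x'\|_1+\frac k{\ln(Q/q_0)}.$$

A subsequence therefore converges at all rational points, and hence everywhere. Its limit is nondecreasing, submodular and $c$-Lipschitz in each coordinate, and equals $k$ at the origin.

Fix $x$ with $\sum_jx_j\ge k$, and fix $\lambda\ge1$. Let $\psi(u)$ be the entropy of the prefixes of lengths $\lceil cux_j\rceil$ alone. For $u\in[q_0,Q]$, pooling gives $H(x,u)=\psi(u)$ and $H(\lambda x,u)=\psi(\lambda u)$. Consequently,

$$\Psi(\lambda x)-\lambda\Psi(x)=\frac\lambda{\ln(Q/q_0)}\Big(\int_Q^{\lambda Q}-\int_{q_0}^{\lambda q_0}\Big)\psi(u)\,\frac{du}{u^2}.$$

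This tends to zero, because $0\le\psi(u)\le(c\|x\|_1+k)u$ for $u\ge1$. So the limit satisfies (P3).

Average the limit over coordinate permutations to obtain a symmetric function $\Phi_0$ with the same properties. Finally, set

$$\Phi(x)=\mathbb E\,\Phi_0(Z_1x_1,\dots,Z_kx_k),$$

where the $Z_j$ are i.i.d. with a smooth density compactly supported in $(1,K/c)$. This is a convolution in logarithmic coordinates, so $\Phi$ is smooth on $(0,\infty)^k$. Submodularity is preserved, which gives (P2). The bounds $1\le Z_j\le K/c$ give (P3) and (P1). ∎

## Appendix C: Proof of Lemma 4

For $k=2$ we have $a=b$ and there is nothing to prove. Let $k\ge3$. For $0<y<1$ and $1\le r\le k$, put

$$b_r(y)=y+\frac{k(1-y)}r.$$

A vector with $r$ entries $b_r(y)$ and $k-r$ entries $y$ has sum $k$. Note that $b_1(a)=b$ and $b_k(y)=1$.

Call a function $f$ on a compact subinterval of $(0,\infty)$ *admissible* if $s^2f(s)$ is nonnegative and nonincreasing. Such an $f$ is itself nonincreasing.

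### A. The basic inequality

Fix $0<y<1$ and integers $r\ge1$, $p\ge0$ with $r+p\le k$. For $z\ge y$, let $\kappa(z)$ be the cap with $r$ entries $\infty$, then $p$ entries $z$, and the remaining entries $y$. Put

$$T(z)=b_r(y)-\frac pr(z-y).$$

As long as $z\le T(z)$, the vector $\kappa(z)\wedge T(z)$ has sum $k$.

Let $y\le z_1\le T(z_1)$ and let $f$ be admissible on $[y,b_r(y)]$. Put $w(z)=p\,f(T(z))/r^2$ and $F=F_{\kappa(z_1)}$. We claim that

$$\int_y^{b_r(y)}F_{r,y}\,f\ \ge\ \int_y^{T(z_1)}F\,f-\int_y^{z_1}\big(pF(z)+(k-r-p)\varphi(y)\big)w(z)\,dz. \tag{7}$$

For $z<z'$, let $\Delta=h_{\kappa(z)}-h_{\kappa(z')}$. Then $\Delta(y)=0$, and (P2) gives $\Delta\ge0$. For every $t\ge y$,

$$\int_y^t\big(F_{\kappa(z)}-F_{\kappa(z')}\big)\frac{ds}{s^2}=\frac{\Delta(t)}t\ge0.$$

Almost everywhere, an admissible function is a nonnegative mixture of the functions $s^{-2}\mathbf 1_{[y,t]}$. Hence

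$$\int_y^{T(z')}F_{\kappa(z')}f\le\int_y^{T(z')}F_{\kappa(z)}f. \tag{8}$$

Let $J(z)=\int_y^{T(z)}F_{\kappa(z)}f$. This function is Lipschitz on $[y,z_1]$, since $\Phi$ is smooth and $f$ is bounded. By (8) and then Lemma 3, for almost every $z$,

$$J'(z)\le-r\,w(z)\,F_{\kappa(z)}(T(z))\le w(z)\big(pF_{\kappa(z)}(z)+(k-r-p)F_{\kappa(z)}(y)\big).$$

Here $F_{\kappa(z)}(z)=F(z)$ and $F_{\kappa(z)}(y)=\varphi(y)$. Integrating over $[y,z_1]$ proves (7).

### B. Configurations

A *configuration at level $y\in[a,1)$* is a tuple $(f_1,\dots,f_k)$ in which $f_r$ is admissible on $[y,b_r(y)]$ and zero elsewhere, and $\sum_rf_r(s)\le s^{-2}$. Its moment and potential are

$$\mathcal M=\sum_r\int(s-1)f_r(s)\,ds,\qquad\mathcal P=\sum_r\int F_{r,y}(s)f_r(s)\,ds.$$

The configurations at one level form a convex set, and both quantities are linear on it. Put $\Lambda(y)=\varphi(y)/(1-y)$.

**Step 1: Restoring zero moment.** *Given a configuration with $\mathcal M\ge0$, there is one at the same level with moment $0$ and potential at most $\mathcal P+\Lambda(y)\mathcal M$.*

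For $r<k$, apply (7) to $f_r$ with $p=1$ and $z_1=b_{r+1}(y)$. Then $T(z_1)=z_1$, and $F=F_{r+1,y}$ on $[y,z_1]$.

On this interval $w(z)=f_r(T(z))/r^2$ is nondecreasing. It is also at most $f_r(z)$, because $T(z)\ge z$. Thus $f_r-w$ is admissible on $[y,z_1]$. Add this function to $f_{r+1}$ and replace $f_r$ by zero. The result is again a configuration.

Let $\omega=(k-r-1)\int_y^{z_1}w$. By (7), the potential increases by at most $\varphi(y)\omega$. The substitution $s=T(z)$ shows that the moment decreases by

$$\int_y^{z_1}\big(r(T(z)-1)+z-1\big)w(z)\,dz=(1-y)\omega.$$

Therefore $\mathcal P+\Lambda(y)\mathcal M$ does not increase.

Perform this operation for $r=1,\dots,k-1$ in turn. Only $f_k$ remains, and it is supported on $[y,1]$, so the final moment is at most zero. A convex combination of the initial and final configurations proves the claim.

**Step 2: Raising the level.** *Fix $0<\gamma<1-a$ and $a\le y<y'\le1-\gamma$. Given a configuration at level $y$ with $\mathcal M=0$, restrict each $f_r$ to $[y',b_r(y')]$. The resulting configuration at level $y'$ satisfies*

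$$\mathcal M'\ge0,\qquad\mathcal P'+\Lambda(y')\mathcal M'\le\mathcal P+C(y'-y)^2, \tag{9}$$

*where $C$ depends only on $\Phi$, $k$ and $\gamma$.*

First,

$$\frac{\mathcal M'}{(1-y')^2}=\sum_r\int_{-1}^{k/r-1}v\,f_r\big(1+(1-y')v\big)\,dv.$$

Since $f_r$ is nonincreasing, each integrand is nondecreasing in $y'$, for either sign of $v$. The sum vanishes at $y'=y$, so $\mathcal M'\ge0$.

Next apply (7) to each $f_r$ with $p=k-r$ and $z_1=y'$, and call the corresponding weight $w_r$. Now $T(z)=b_r(z)$, and $F=F_{r,y'}$ equals $\varphi$ on $[y,y']$. With $\sigma=\sum_r\big(f_r-(k-r)w_r\big)$, we obtain

$$\mathcal P\ge\mathcal P'+\int_y^{y'}\Lambda(z)(1-z)\sigma(z)\,dz.$$

The substitution $s=b_r(z)$ and the identity $r(b_r(z)-1)=(k-r)(1-z)$ give

$$\mathcal M'=\int_y^{y'}(1-z)\sigma(z)\,dz.$$

We have $|\sigma|\le k^2/a^2$, and $\Lambda$ is Lipschitz on $[a,1-\gamma]$. Replacing $\Lambda(z)$ by $\Lambda(y')$ therefore costs at most $C(y'-y)^2$, which proves (9).

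### C. Completing the proof

Start at level $a$ with $f_1(s)=s^{-2}$ on $[a,b]$ and all other $f_r$ zero. The moment is zero by (2), and the potential $\mathcal P_0$ is the integral in Lemma 4.

Raise the level to $1-\gamma$ in $m$ equal increments, applying Step 2 and then Step 1 each time. The final potential is at most $\mathcal P_0+C/m$.

The final functions are supported in an interval of length $k\gamma$, so their total mass is at most $k\gamma/a^2$. Also $F_{r,y}(s)\ge-h_{r,y}(s)\ge-(1+Kk)$ for $s\le k$. Thus

$$\mathcal P_0+\frac Cm\ge-\frac{(1+Kk)k\gamma}{a^2}.$$

Let $m\to\infty$ and then $\gamma\to0$ to conclude that $\mathcal P_0\ge0$. ∎
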